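\documentclass[letterpaper]{article}
\usepackage[left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Steering an M/M/1 Queue to a New Equilibrium:\\ Optimal Exponential Rates for Deterministic Arrival Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaudio, Amin and Jaillet bounded the rate at which a stable M/M/1 queue passes from one equilibrium to another after a step change of its arrival rate. We ask whether a deterministic time-dependent arrival rate can do better, when the error is the total variation distance of the queue-length distribution from its target. We prove that no single schedule has a better exponential rate than the step. On the other hand, if the schedule may depend on the desired accuracy $\epsilon$, then a strictly better rate is always possible. We show that the least time needed is asymptotic to $\Theta\log(1/\epsilon)$ as $\epsilon\to0$, and we determine $\Theta$ in terms of a harmonic measure in a plane domain bounded by a circle and a cubic curve. When the arrival rate is being raised, the optimal rate $1/\Theta$ is at least $\pi/2$ times that of the step, and the ratio is unbounded in light traffic.
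\end{abstract}

\section{Introduction}
The subject of this paper is how quickly a queue can be moved from one equilibrium to another. Take an M/M/1 queue in equilibrium with arrival rate $\lambda_0$ and service rate $\mu$, and suppose that we want its length to have the stationary distribution belonging to a different arrival rate $\lambda$. We choose the unit of time so that $\mu=1$, write $a=\lambda_0$ and $b=\lambda$, and assume throughout that
$$0\le a<1,\qquad 0<b<1,\qquad a\neq b .$$
The stationary distribution for arrival rate $p$ is denoted by $\pi(p)$. It gives mass $(1-p)p^n$ to $n\ge0$. The case $a=0$ is an initially empty queue, and there we read $1/a$ as $\infty$.

The obvious procedure is to switch the arrival rate to $b$ and wait. This is the perturbation studied by Gaudio, Amin and Jaillet \cite{GAJ}. But one could also overshoot, change the rate gradually, or admit nobody for a while. We allow every procedure of this kind that is fixed in advance.

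\begin{definition}
A \emph{schedule} is a deterministic, locally integrable function $\ell:[0,\infty)\to[0,\infty)$. The \emph{step} is the schedule $\ell\equiv b$. Let $\{X_t\}$ be the queue-length process with $X_0\sim\pi(a)$, arrival rate $\ell(t)$ and service rate $1$. We set
$$d_\ell(t)=\left\Vert\mathcal L(X_t)-\pi(b)\right\Vert_{\mathrm{TV}},\qquad T_\epsilon=\inf\{t: d_\ell(t)\le\epsilon\text{ for some schedule }\ell\}.$$
\end{definition}

There are two ways to ask whether the step can be beaten. One may look for a single schedule for which $d_\ell(t)$ decays at a better exponential rate. Or one may name the accuracy first and ask for $T_\epsilon$. The two questions have opposite answers. Theorem \ref{thm:single} shows that no single schedule improves on the rate $\alpha$ found for the step in \cite{GAJ}. Theorem \ref{thm:main}, our main result, determines $\Theta=\lim_{\epsilon\to0}T_\epsilon/\log(1/\epsilon)$, and Corollary \ref{cor} shows that $1/\Theta>\alpha$ for all $a$ and $b$.

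The nearly optimal schedules are not what one might expect. To raise the load, no appreciable overshoot is needed: the whole gain comes from a correction to the step whose size is a positive power of $\epsilon$. To lower the load, one first stops arrivals for a definite fraction of the time and then uses a correction of the same kind.

Section 2 describes earlier work. Section 3 states the results and proves the matching lower and upper bounds on $T_\epsilon$. Two analytic lemmas are proved in the Appendix.

\section{Related work}
Lund, Meyn and Tweedie \cite{LMT} bounded the distance to equilibrium of a stochastically ordered Markov process by exponential moments of hitting times of zero. Gaudio, Amin and Jaillet \cite{GAJ} carried this over to processes started in the equilibrium of another parameter. We quote the consequence that we need, from Section 3.1.1 of their paper.

\begin{theorem}[\cite{GAJ}]\label{thm:GAJ}
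Let
\begin{equation}\label{alpha}
\alpha=\begin{cases}(1-\sqrt b)^2&\text{if }a\le\sqrt b,\\ 1+b-a-b/a&\text{if }a>\sqrt b.\end{cases}
\end{equation}
For the step, $d_\ell(t)=O(e^{-\beta t})$ for every $\beta<\alpha$.
\end{theorem}

The value $\alpha^\star=(1-\sqrt b)^2$ is the classical rate from a fixed initial state \cite{vD}. The best rate for the step when $a>\sqrt b$ is left open in \cite{GAJ}. Theorem \ref{thm:single} contains the answer as a special case.

For queues whose rates are given functions of time, the generating function identity \eqref{duhamel} below goes back to Clarke \cite{Clarke}. Massey \cite{Massey} developed asymptotic expansions, and Granovsky and Zeifman \cite{GZ} bounded the rate at which the initial state is forgotten. Work on controlled queues usually minimizes an expected cost using observations of the state; a recent example is \cite{KKS}. We know of no earlier result on the optimal rate of steering the queue-length distribution by a schedule.

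Similar questions are studied in physics. A trapped Brownian particle can be brought to a new equilibrium in finite time \cite{ESE}, and a preliminary protocol can improve a relaxation exponent by removing the slowest mode \cite{GalRaz}. For parabolic equations with discrete spectrum, under gap and nondegeneracy conditions, Alabau-Boussouira, Cannarsa and Urbani \cite{ACU} obtain local superexponential convergence with one scalar bilinear control. The M/M/1 queue has continuous spectrum, and Theorem \ref{thm:single} shows that it admits none of these effects.

The closest analogue of Theorem \ref{thm:main} is the problem of Coron and Guerrero \cite{CG} on the time needed to control a transport--diffusion equation with small viscosity. Its sharp constants were found by Koike and Laheurte \cite{KL}. That problem is linear and is posed on a bounded interval. Ours has an unbounded state space and a multiplicative control, and the lower bound has to cover schedules far from the step. From control theory we borrow the construction of controls through entire functions, as in Fattorini and Russell \cite{FR}. We obtain these functions from H\"ormander's $\bar\partial$-estimate \cite{Hor}. The facts about subharmonic functions that we use are in \cite{Ran}.

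\section{Main results}
We first set up the generating functions. Let
$$F_t(z)=\EE\left[z^{X_t}\right],\qquad H_t(z)=\frac{z}{z-1}F_t(z),\qquad m(t)=\PP(X_t=0).$$
The function $F_t$ is holomorphic for $|z|<1/a$, and the forward equations are equivalent to
\begin{equation}\label{forward}
\partial_tH_t(z)=\left[\ell(t)(z-1)+z^{-1}-1\right]H_t(z)+m(t).
\end{equation}
For $0\le p<1$ put
$$\xi_p(z)=1+p-pz-z^{-1}=(1-z^{-1})(1-pz).$$
The function $H$ belonging to $\pi(p)$ is $H^{(p)}=(1-p)/\xi_p$.

\begin{theorem}\label{thm:single}
For every schedule $\ell$,
$$\limsup_{t\to\infty}\frac1t\log d_\ell(t)\ge-\alpha,$$
where $\alpha$ is given by \eqref{alpha}. Equality holds for the step.
\end{theorem}

\begin{proof}
Suppose that $d_\ell(t)=O(e^{-\beta t})$ with $\beta>\alpha$. We have $m>0$, and the forward equation at state $0$ gives $\ell=\PP(X_t=1)/m-(\log m)'$ almost everywhere. Hence
$$\gamma(t):=\int_0^t(\ell(s)-b)\,ds=\gamma_\infty+O(e^{-\beta t})$$
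for some finite $\gamma_\infty$. By \eqref{forward}, the time derivative of $e^{t\xi_b(z)+\gamma(t)(1-z)}H_t(z)$ is $m(t)e^{t\xi_b(z)+\gamma(t)(1-z)}$. For $0<z<1$ we have $\xi_b(z)<0$, and integration over $[0,\infty)$ gives
\begin{equation}\label{poles}
\frac{1-a}{\xi_a(z)}=\frac{(1-b)e^{\gamma_\infty(1-z)}}{\xi_b(z)}-\int_0^\infty\left[m(t)e^{\gamma(t)(1-z)}-(1-b)e^{\gamma_\infty(1-z)}\right]e^{t\xi_b(z)}\,dt .
\end{equation}
The bracket is $O(e^{-\beta t})$, locally uniformly in $z$. So the integral is holomorphic on $\{z\ne0:\re\xi_b(z)<\beta\}$, and \eqref{poles} persists on the component of this set that contains $(0,1)$.

If $a>\sqrt b$, then $\xi_b$ increases on $(0,1/a]$ to $\xi_b(1/a)=\alpha$, so the component contains $1/a$. The left side of \eqref{poles} has a pole there and the right side does not. If $a\le\sqrt b$, then the maximum of $\xi_b$ on $(0,\infty)$ is $\alpha$, so the component contains $1/b$. The right side has a pole there and the left side does not. Both cases are contradictory. The statement about the step now follows from Theorem \ref{thm:GAJ}.
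\end{proof}

To describe $T_\epsilon$ we need a plane domain. For $0<p<1$,
\begin{equation}\label{rexi}
\re\xi_p(xe^{i\theta})=1+p-(px+x^{-1})\cos\theta ,
\end{equation}
which is positive when $1<x<1/p$.

\begin{definition}
Let $\Omega_p=\{|z|>1:\re\xi_p(z)>0\}$. Its boundary consists of the unit circle and the curve $\Gamma_p=\{|z|>1:\re\xi_p(z)=0\}$, which is the unbounded branch of a cubic and passes through $1/p$. Let $\omega_p$ be the bounded harmonic function on $\Omega_p$ with boundary values $1$ on the unit circle and $0$ on $\Gamma_p$. Let
$$\tau_p=\lim_{x\uparrow1/p}\frac{\omega_p(x)}{\xi_p(x)},\qquad \Psi_p=\omega_p-\tau_p\re\xi_p .$$
\end{definition}
Thus $\omega_p(z)$ is the probability that planar Brownian motion started at $z$ reaches the unit circle before $\Gamma_p$.

\begin{theorem}\label{thm:main}
We have
$$\lim_{\epsilon\to0}\frac{T_\epsilon}{\log(1/\epsilon)}=\Theta:=\begin{cases}\tau_b&\text{if }a<b,\\[4pt] \dfrac{\omega_b(1/a)}{1-a}+\dfrac ba\,\tau_b&\text{if }a>b.\end{cases}$$
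Moreover, for every $\Theta'>\Theta$ there is $\eta>0$ with the following property. For all small $\epsilon$, accuracy $\epsilon$ is achieved at time $\Theta'\log(1/\epsilon)$ by a schedule that vanishes on an initial interval (empty if $a<b$) and afterwards satisfies $|\ell-b|\le\epsilon^\eta$.
\end{theorem}

Any schedule can be continued by the step, so $\inf_\ell d_\ell(t)$ is nonincreasing in $t$. The theorem therefore also says that $\inf_\ell d_\ell(t)=e^{-t/\Theta+o(t)}$.

We record the properties of $\omega_p$ that will be used, dropping the subscript when it is clear. The function $\xi$ is invariant under $z\mapsto z^*=1/(pz)$. It maps $\{|z|>p^{-1/2}\}$ conformally onto the complement of $I=[(1-\sqrt p)^2,(1+\sqrt p)^2]$, and it maps $\Gamma$ onto the imaginary axis. Since $\omega(\bar z)=\omega(z)$, the formula
$$\tilde\omega(\xi(z))=\omega(z),\qquad z\in\overline\Omega,\quad |z|\ge p^{-1/2},$$
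defines a continuous function on the closed right half-plane. By odd reflection, $\tilde\omega$ is bounded and harmonic off $I\cup(-I)$. It is therefore harmonic at infinity, where it vanishes. This shows that $\tau$ exists and that
\begin{equation}\label{local}
\tilde\omega(\zeta)=\tau\re\zeta+O(|\zeta|^2)\ \ (\zeta\to0),\qquad \omega(z)=O(|z|^{-1}),\ \ \nabla\omega(z)=O(|z|^{-2})\ \ (z\to\infty).
\end{equation}
Reflection also extends $\omega$ and $\Psi$ harmonically across the unit circle.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] There is a nonzero finite positive measure $\nu$ on $I$ with $\tilde\omega(\zeta)=\int\log\left|\frac{\zeta+s}{\zeta-s}\right|\nu(ds)$. In particular $0<\partial_1\tilde\omega(iy)\le\tau$ for real $y$, where $\partial_1$ is the derivative in the real direction.
\item[(ii)] There is $x_0<1$ such that, for $x_0\le x<1/p$, the function $\theta\mapsto\Psi(xe^{i\theta})$ attains its maximum over $[-\pi,\pi]$ only at $\theta=0$, and its second derivative there is negative. On $[x_0,1/p]$ the function $\Psi(x)$ is strictly convex in $\log x$, with $\Psi(1)=1$ and $\Psi(1/p)=\Psi'(1/p)=0$. In particular $\Psi>0$ and $\Psi'<0$ on $[x_0,1/p)$.
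\item[(iii)] As $p\downarrow b$, we have $\omega_p\to\omega_b$ on $\Omega_b$ and $\tau_p\to\tau_b$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix. We can now compare $1/\Theta$ with $\alpha$.

\begin{corollary}\label{cor}
If $a<b$, then
$$\frac{(1-\sqrt b)^2}{(1-b)\log(1/b)}\le\alpha\Theta\le\min\left\{\frac2\pi,\ \frac{2}{\log\frac{1+b}{2\sqrt b}}\right\}.$$
If $a>b$, then $\alpha\Theta\le1-\left(1-\frac2\pi\right)\frac ba$.
\end{corollary}

\begin{proof}
Take $p=b$. The maximum principle in the right half-plane slit along $[\alpha^\star,\infty)$ gives $\tilde\omega(\zeta)\le\frac2\pi\re\arcsin(\zeta/\alpha^\star)$. Hence $\alpha^\star\tau\le2/\pi$, and $\tilde\omega(\zeta)\le\zeta/\alpha^\star$ for $0\le\zeta\le\alpha^\star$. By Lemma \ref{lem:geom}(i),
$$\tau=\int\frac2s\,\nu(ds)\le\frac{2\nu(I)}{\alpha^\star},\qquad 1\ge\tilde\omega\big((1+\sqrt b)^2\big)\ge\nu(I)\log\frac{1+b}{2\sqrt b}.$$
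On the annulus $1<|z|<1/b$ we have $\omega(z)\ge\log(b|z|)/\log b$, so $\tau\ge1/((1-b)\log(1/b))$. This proves the case $a<b$.

If $a>b$, then $\alpha\,\omega(1/a)\le\xi(1/a)=(1-a)(1-b/a)$. For $a\ge\sqrt b$ this holds because $\alpha=\xi(1/a)$, and for $a<\sqrt b$ because $\tilde\omega(\zeta)\le\zeta/\alpha^\star$. Since $\alpha\le\alpha^\star$, we get $\alpha\Theta\le1-\frac ba+\frac2\pi\cdot\frac ba$.
\end{proof}

\begin{remark}
Allowing a deterministic time-dependent service rate with values in $(0,1]$ does not change $T_\epsilon$. If the integrated service rate is used as the clock, such a procedure becomes a schedule that takes no more time.
\end{remark}

\subsection{The lower bound in Theorem \ref{thm:main}}
Extend the process to negative times as the stationary queue with $\ell=a$. Fix a final time $T$, and look backwards from it by setting
$$C(s)=\int_{T-s}^T\ell(t)\,dt,\qquad E_s(z)=\exp\left\{C(s)(z-1)+s(z^{-1}-1)\right\}.$$
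Equation \eqref{forward} gives, for every $s_1\ge0$,
\begin{equation}\label{duhamel}
H_T=E_{s_1}H_{T-s_1}+\int_0^{s_1}m(T-s)E_s\,ds .
\end{equation}
Let $Z(u,w)$ be the difference of independent Poisson variables with means $u$ and $w$. The queue length is at least the number of arrivals minus the number of potential services in any preceding interval. So we have the stochastic ordering
\begin{equation}\label{order}
X_{T-s_1}\ge_{\mathrm{st}}Z\big(C(s_2)-C(s_1),\,s_2-s_1\big),\qquad 0\le s_1\le s_2 .
\end{equation}
We use Cram\'er's lower bound in the following form. Let $u,w>0$, $\Lambda(x)=u(x-1)+w(x^{-1}-1)$, $x\ge1$ and $q=x\Lambda'(x)$. Then, as $N\to\infty$,
\begin{equation}\label{cramer}
\PP\big(Z(uN+o(N),wN+o(N))\ge qN+o(N)\big)\ge\exp\{N(\Lambda(x)-q\log x)-o(N)\}.
\end{equation}

Now suppose that, along a sequence $N\to\infty$, we have schedules and times $T$ with $d_\ell(T)\le e^{-N}$ and $T/N\to t<\infty$. We must prove that $t\ge\Theta$. By Helly's theorem we may assume that $C(Nr)/N\to c(r)$ for every $r\ge0$, and that $C(T)/N\to c_*$. Since $\PP(X_T=0)\to1-b>0$, the ordering \eqref{order} and the law of large numbers give $c(r)\le r$. So the limits are finite, and
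\begin{equation}\label{past}
c(r)=c_*+a(r-t)\qquad\text{for }r>t .
\end{equation}
Because $C$ is monotone, a bound $c(r)\le pr$ on $[0,\kappa]$ implies $C(s)\le ps+o(N)$ uniformly on $[0,\kappa N]$.

\subsubsection{A constraint on the cumulative arrival rate.}
Fix $p$. The domain $\Omega$ is doubly connected. Hence, for all $M$ in a suitable infinite arithmetic progression, there is a single-valued function $W$ with $|W|=e^{M\omega}$ that is holomorphic near $\overline\Omega\cup\{x_0\le|z|\le1\}$. We normalize it by $W(1)>0$, so that $W(\bar z)=\overline{W(z)}$. For $n\in\mathbb Z$ define the real numbers
$$\phi(n)=\frac1{2\pi i}\oint z^nW(z)\frac{dz}{z-1},\qquad G(n)=\frac1{2\pi i}\oint z^nW(z)e^{-M\tau\xi(z)}\frac{dz}{z-1},$$
where the contour is a circle about $0$ with radius in $(1,1/p]$. The next lemma, proved in the Appendix, says that $G$ is essentially positive.

\begin{lemma}\label{lem:test}
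As $M\to\infty$, we have $\sup_n|\phi(n)|=O(Me^M)$ and $\inf_nG(n)\ge-e^{o(M)}$. For each fixed $x\in[1,1/p)$, with $v(x)=-x\Psi'(x)$,
$$\inf_{n\ge Mv(x)}G(n)\ge\exp\{M(\Psi(x)+v(x)\log x)-o(M)\}.$$
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $b<p<1$ and $0<\kappa\le\tau_p$, and suppose that $c(s)\le ps$ for $0\le s\le\kappa$. Let $r>\kappa$ and $p\kappa<y\le c(r)$. Then
$$\varphi(x)=\frac{\kappa}{\tau_p}\,\omega_p(x)+y(x-1)+r(x^{-1}-1)$$
is convex in $\log x$ on $[1,1/p]$, and its minimum over this interval is at most $0$.
\end{lemma}

\begin{proof}
We have $\varphi=\frac\kappa\tau\Psi+\Lambda$, where $\Lambda(x)=(y-p\kappa)(x-1)+(r-\kappa)(x^{-1}-1)$. This proves convexity. If $y\le pr$, then $\varphi(1/p)=(y-pr)(1/p-1)\le0$. So assume that $y>pr$. Then $\varphi'(1/p)=\Lambda'(1/p)>0$, and the minimum is attained at some $x\in[1,1/p)$. Put $v=v(x)$.

Let $M$ be the largest member of the progression with $K:=M\tau\le\kappa N$. Then $M\le N$ and $K/N\to\kappa$. Let $s_1$ be the first $s\ge K$ with $C(s)\ge pK$. For large $N$ we have $s_1\le rN$, and $C(s)\le ps+o(N)$ on $[0,s_1]$. Integrate \eqref{duhamel} against $W(z)\,dz/(2\pi iz)$ over a circle with radius in $(1,\min\{1/a,1/p\})$. This gives
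\begin{equation}\label{pairing}
\EE[\phi(X_T)]=\EE[G(V)]+\int_0^{s_1}m(T-s)\left(\frac1{2\pi i}\oint E_sW\frac{dz}z\right)ds,
\end{equation}
where $V=X_{T-s_1}+Z(C(s_1)-pK,\,s_1-K)$, with independent summands.

On $\overline\Omega$ we have $|E_s|\le e^{o(N)}$, uniformly for $s\le s_1$. Indeed, $|E_s(z)|\le1$ if $\re z\le1$. Otherwise $\log|E_s(z)|\le-s\re\xi(z)+o(N)(\re z-1)$, and $\re z$ is bounded above on $\overline\Omega$. Move the contour to the outer boundary of $\Omega\cap\{|z|<N\}$. This has length $O(N)$, and $|W|=O(1)$ on it by \eqref{local}. So the last term of \eqref{pairing} is at most $e^{o(N)}$ in absolute value.

The mean of $\phi$ under $\pi(b)$ is $\frac1{2\pi i}\oint H^{(b)}W\,dz/z$. Since $1/b\notin\overline\Omega_p$, the same deformation shows that it is $O(N)$. It differs from $\EE[\phi(X_T)]$ by at most $2e^{-N}\sup|\phi|=O(N)$. Hence $\EE[G(V)]\le e^{o(N)}$, and Lemma \ref{lem:test} yields
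$$\PP(V\ge Mv)\le\exp\{-M\Psi(x)-Mv\log x+o(N)\}.$$

In the other direction, \eqref{order} gives $V\ge_{\mathrm{st}}Z(C(rN)-pK,\,rN-K)$, and $C(rN)\ge yN-o(N)$. Since $x$ is a minimizer, $x\Lambda'(x)\ge\kappa v/\tau$, with equality unless $x=1$. In both cases \eqref{cramer} gives
$$\PP(V\ge Mv)\ge\exp\{N\Lambda(x)-Mv\log x-o(N)\}.$$
Comparing the two bounds, we obtain $\frac\kappa\tau\Psi(x)+\Lambda(x)\le0$.
\end{proof}

\subsubsection{Proof that $t\ge\Theta$.}
\noindent\textbf{Step 1:} $c(r)\le br$ for all $r<\tau_b$.

For $b<p<1$ let $R(p)=\inf\{r>0:c(r)>pr\}$. If $c(r)>pr$, then \eqref{order} and \eqref{cramer}, with $u=pr$, $w=r$ and $x=1/p$, give
$$p^{(1-p)rN}e^{-o(N)}\le\PP\big(X_T\ge(1-p)rN\big)\le b^{(1-p)rN}+e^{-N}.$$
Therefore $(1-p)r\log(1/p)\ge1$. In particular $R(p)>0$.

Suppose that $c(r_0)>br_0$ for some $r_0<\tau_b$. By Lemma \ref{lem:geom}(iii), we have $0<R(p)\le r_0<\tau_p$ for all $p$ in an interval to the right of $b$. The function $R$ is nondecreasing, so we may fix such a $p$ at which it is differentiable. For small $h>0$ there is then an $r$ with $R(p)\le r\le R(p)+O(h)$ and $c(r)>(p+h)r$. Apply Lemma \ref{lem:barrier} with $\kappa=R(p)-h$ and $y=(p+h)r$. On $[1,1/p]$ we have
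$$\varphi(x)=\frac\kappa{\tau_p}\Psi_p(x)+hr(x-1)-(r-\kappa)\xi_p(x)\ge\frac\kappa{\tau_p}\Psi_p(x)+h\big[R(p)(x-1)-A\xi_p(x)\big],$$
with $A$ independent of $h$. The bracket is positive in a neighborhood of $1/p$, and outside that neighborhood $\Psi_p$ is bounded below by a positive constant. So $\min\varphi>0$ for small $h$, contradicting the lemma.

\medskip
\noindent\textbf{Step 2:} $c_*\ge b\tau_b$ and $t\ge\tau_b$.

Here $p=b$. Suppose that $c_*<b\kappa$ for some $\kappa<\tau$. For large $N$ and $s\le T$ we have $C(s)\le b\kappa N$, and hence also $C(s)\le bs+o(N)$ by Step 1. For $|z|\ge1$ we have $-2\le\re(z^{-1}-1)\le0$, so
$$\log|E_s(z)|\le-\frac{C(s)}b\re\xi(z)+o(N)\le\kappa N(-\re\xi(z))^++o(N).$$
Consider
$$D(z)=\frac{(1-az)(1-bz)}{z^2}\left(F_T(z)-\frac{1-b}{1-bz}\right).$$
By \eqref{duhamel} with $s_1=T$, this function extends holomorphically to $|z|\ge1$ and satisfies $N^{-1}\log|D|\le\kappa(-\re\xi)^++o(1)$ uniformly there. On the unit circle $|D|\le8e^{-N}$. The maximum principle gives $N^{-1}\log|D|\le-\omega+o(1)$ on $\Omega$. However, $D(1/b)=-b^2(1-b)(1-a/b)$ is a nonzero constant.

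Use $\zeta=\xi(z)$ as a coordinate near $z=1/b$, and apply the sub-mean value inequality to $N^{-1}\log|D|$ on a small circle $|\zeta|=\delta$. Letting $N\to\infty$ and using \eqref{local}, we find
$$0\le(\kappa-\tau)\frac\delta\pi+O(\delta^2),$$
which is false for small $\delta$. Thus $c_*\ge b\tau$. If $t<\tau$, then any $r\in(t,\tau)$ would give $c_*\le c(r)\le br<b\tau$. So $t\ge\tau$, which finishes the case $a<b$.

\medskip
\noindent\textbf{Step 3:} the case $a>b$.

Fix $0<\kappa<\tau_b$, and take $p\in(b,a)$ so close to $b$ that $\kappa<\tau_p$ and $p\kappa<b\tau_b$. By \eqref{past} and Steps 1 and 2, Lemma \ref{lem:barrier} applies to every $r>t$ with $y=p\kappa+a(r-t)$. The derivative
$$\varphi'(1/a)=\frac\kappa{\tau_p}\Psi_p'(1/a)+a(r-t)-a^2(r-\kappa)$$
is negative at $r=t$ and tends to $+\infty$ with $r$. Choose $r>t$ so that it vanishes. By convexity $1/a$ is then a minimizer, and so
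$$0\ge\varphi(1/a)=\frac\kappa{\tau_p}\omega_p(1/a)+(1-a)\left(\frac{p\kappa}a-t\right).$$
Letting $p\downarrow b$ and then $\kappa\uparrow\tau_b$ gives $t\ge\Theta$. \qed

\subsection{The upper bound in Theorem \ref{thm:main}}
From now on $p=b$ and $N=\log(1/\epsilon)$. Put $t_0=0$ if $a<b$, and $t_0=\Psi(1/a)/(1-a)>0$ if $a>b$. Since $\xi(1/a)=(1-a)(1-b/a)$, we have $\Theta=t_0+\tau$.

The schedule starts with $\ell=0$ for time $t_0N$. After this, $\PP(X\ge n)=wa^n$ for $n\ge1$, where $w=e^{-(1-a)t_0N}$. We restart the clock, so that
$$H_0=(1-w)H^{(0)}+wH^{(a)}.$$
Fix $L>\tau$ and let $T=LN$. We will reach accuracy $e^{-N}$ at time $T$. We first do so with an additive control, and then convert this control into an arrival rate. For a function holomorphic near $0$, let $\Vert\cdot\Vert_1$ be the sum of the absolute values of its Taylor coefficients at $0$.

\subsubsection{An additive control.}
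Let $H^0_t$ and $m_0(t)$ be the functions $H_t$ and $m(t)$ for the step, started from $H_0$. Given $f$ supported in $[0,T]$, let $B_n(t)$ solve
$$B_n'=bB_{n-1}+B_{n+1}-(1+b)B_n+f\,\mathbf 1_{\{n=1\}}\quad(n\ge1),\qquad B_0\equiv0,\quad B_n(0)=0.$$
Apart from the source, these are the forward equations of a random walk killed at $0$. So $\sum_nB_n(t)z^n$ is entire, and $B_1$ is the convolution of $f$ with a function taking values in $[0,1]$. Put $U_t=H^0_t+\sum_nB_n(t)z^n$ and $u=m_0-B_1$. Then
\begin{equation}\label{linear}
(\partial_t+\xi)U_t=u(t)+f(t)z,\qquad U_t(0)=0,\qquad U_0=H_0 .
\end{equation}

We use the following case of \cite[Theorem 4.4.2]{Hor}. If $\psi$ is subharmonic on $\CC$ and $\int|g|^2e^{-\psi}<\infty$, then $\bar\partial Y=g$ has a solution with
\begin{equation}\label{hormander}
\int_\CC|Y|^2e^{-\psi}(1+|z|^2)^{-2}\le\int_\CC|g|^2e^{-\psi}.
\end{equation}

\begin{lemma}\label{lem:linear}
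There is $\eta>0$, depending only on $a,b,L$, with the following property. For every $k$ and all large $N$ there is a real $f\in C^k(\mathbb R)$, supported in $[0,T]$, such that $\Vert f\Vert_{C^k}\le e^{-\eta N}$ and $\Vert U_T-H^{(b)}\Vert_1\le e^{-(1+\eta)N}$.
\end{lemma}

\begin{proof}
We construct the final error $U_T-H^{(b)}$ first and read off $f$ from it. Define $\Phi=-1$ on the closed unit disk, $\Phi=-\omega$ on $\Omega$, and $\Phi=-\tau\re\xi$ elsewhere. This function is Lipschitz on $\CC$ and harmonic off $\partial\Omega$. It takes its minimum on the unit circle. In the coordinate $\zeta=\xi(z)$, the jump of $\partial_1\Phi$ across $\Gamma$ is $\tau-\partial_1\tilde\omega$, which is nonnegative by Lemma \ref{lem:geom}(i). So $\Phi$ is subharmonic.

Let $Q(z)=e^{-T\xi(z)}(H_0(z)-H_0(z^*))$. Choose $b^{-1/2}<x_1<x_2<1/b$ so close to $1/b$ that $\omega<L\xi$ on $[x_1,x_2]$ and, if $a>b$, that $x_1>\max\{1/a,a/b\}$. By Lemma \ref{lem:geom}(ii) and \eqref{rexi}, the function $\omega-L\re\xi=\Psi-(L-\tau)\re\xi$ is negative on the whole annulus $x_1\le|z|\le x_2$. Hence $|Q|=O(e^{N(\Phi-2\eta)})$ on this annulus, for some $\eta>0$. Let $\chi$ be a smooth function equal to $0$ for $|z|\le x_1$ and to $1$ for $|z|\ge x_2$.

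If $a>b$, let $Q_1$ be the principal part of $e^{-T\xi}H_0$ at its simple pole $1/a$. The residue is a constant multiple of
$$we^{-T\xi(1/a)}=\exp\left\{N\big(\Phi(1/a)-(L-\tau)\xi(1/a)\big)\right\}.$$
Let $\chi_1$ be a smooth function equal to $1$ near $1/a$ and supported in a sufficiently small fixed disk about that point. After decreasing $\eta$, we have $|Q_1\bar\partial\chi_1|=O(e^{N(\Phi-2\eta)})$. If $a<b$, put $Q_1=\chi_1=0$. In both cases $g=Q\bar\partial\chi+Q_1\bar\partial\chi_1$ is supported in a fixed compact subset of $\{1<|z|<1/b\}$, and $|g|=O(e^{N(\Phi-2\eta)})$.

Let $j=k+2$ and $\Pi(z)=z^j\left((e^{bz}-1)/z\right)^{3j}$. This entire function has no zeros on the support of $g$. Solve $\bar\partial Y_0=-g/\Pi$ by \eqref{hormander} with $\psi=2N\Phi$, and put
$$Y=\Pi Y_0,\qquad D=\chi Q+\chi_1Q_1+Y .$$
Then $D$ is meromorphic on $\CC$ and equals $Y$ near the closed unit disk. Off the support of $g$, the function $Y_0$ is holomorphic. The mean value inequality on disks of radius $1/N$ gives
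\begin{equation}\label{Ybound}
|Y(z)|\le O(N)\,(1+|z|)^2\,|\Pi(z)|\,e^{N(\Phi(z)-2\eta)}\qquad\text{if }|z|\le1+1/N\text{ or }|z|\ge1/b .
\end{equation}
Cauchy's estimate on $|z|=1+1/N$ now gives $\Vert D\Vert_1=O(N^2)e^{-(1+2\eta)N}$.

Consider $\Delta(z)=D(z)-D(z^*)-Q(z)$, which changes sign under $z\mapsto z^*$. It is holomorphic for $|z|>x_2$, where it equals $Y(z)-D(z^*)$. It is also holomorphic for $1<|z|<1/b$, because $D-e^{-T\xi}H_0$ is. By symmetry it is holomorphic on $\CC\setminus\{0\}$, and it vanishes at the fixed points $\pm b^{-1/2}$. Therefore
$$\Delta(z)=(z-z^*)\hat f(\xi(z))$$
for an entire function $\hat f$. For $|z|\ge1/b$ we have $\Delta(z)=Y(z)-Y(z^*)$, $|\Pi(z^*)|=O(|z|^{-j})$ and $|\Pi(z)|=O(|z|^{-2j})e^{3j(-\re\xi(z))^+}$. So \eqref{Ybound} gives
$$|\hat f(\zeta)|\le O(N)\,e^{-2\eta N}(1+|\zeta|)^{-j}\,e^{(\tau N+3j)(-\re\zeta)^+}$$
for all $\zeta$ outside $\xi(\{1<|z|<1/b\})$, which is a bounded subset of the open right half-plane. For large $N$ we have $\tau N+3j\le T$. By the Paley--Wiener theorem and Fourier inversion on the imaginary axis,
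$$\hat f(\zeta)=\int_0^Tf(s)e^{-(T-s)\zeta}\,ds,$$
where $f\in C^k(\mathbb R)$ is supported in $[0,T]$ and $\Vert f\Vert_{C^k}=O(N)e^{-2\eta N}$.

With this $f$, equation \eqref{linear} gives $U_T=e^{-T\xi}H_0+\int_0^T(u(s)+f(s)z)e^{-(T-s)\xi}\,ds$. Hence
$$U_T(z)-U_T(z^*)=Q(z)+\Delta(z)=D(z)-D(z^*).$$
It follows that $U_T-H^{(b)}-D$ is invariant under $z\mapsto z^*$. It is holomorphic for $|z|<1/b$, since the poles at $1$ and, when $a>b$, at $1/a$ cancel. It is therefore holomorphic on the Riemann sphere. It vanishes at $0$, so $U_T-H^{(b)}=D$. Finally, replacing $f$ by its real part replaces the Taylor coefficients of $U_T-H^{(b)}$ by their real parts.
\end{proof}

\subsubsection{From the additive control to a schedule.}
A first-order approximation is not enough here, because the square of the control may be much larger than $e^{-N}$. We correct to any prescribed order.

\begin{lemma}\label{lem:nonlinear}
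Let $q\ge2$ be an integer, $k=q^2+1$ and $T\ge1$. Let $f\in C^k(\mathbb R)$ be real and supported in $[0,T]$, and let $\delta=T\Vert f\Vert_{C^k}$. If $\delta$ is small enough, there is a schedule on $[0,T]$ with $|\ell-b|=O(\delta)$ for which
$$\left\Vert F_T-(1-z^{-1})U_T\right\Vert_1=O(T\delta^{q+1}).$$
The threshold for $\delta$ and the implied constants depend only on $a,b,q$.
\end{lemma}

\begin{proof}
We look for an approximate solution of \eqref{forward} in the form
$$\tilde H_t=e^{\gamma(t)(z-1)}(U_t+P_t),\qquad P_t=\sum_{n=1}^{q-1}p_n(t)z^n,\qquad\ell=b+\gamma'.$$
By \eqref{linear},
\begin{equation}\label{ansatz}
\partial_t\tilde H-\left[\ell(z-1)+z^{-1}-1\right]\tilde H=e^{\gamma(z-1)}\big[u+fz+(\partial_t+\xi)P\big].
\end{equation}
We want the right side to be nearly independent of $z$. Given real functions $\rho>0$ and $\sigma$ on $[0,T]$, set $\gamma=-\sigma/\rho$, so that
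$$\rho e^{-\gamma z}=\rho+\sigma z+\sum_{n\ge2}S_nz^n,\qquad S_n=\frac{\sigma^n\rho^{1-n}}{n!}.$$
Define $p_{q+1}=p_q=0$ and, for $n=q,q-1,\dots,2$,
$$b\,p_{n-1}=p_n'+(1+b)p_n-p_{n+1}-S_n .$$
Then the last bracket in \eqref{ansatz} agrees with $\rho e^{-\gamma z}$ in degrees $2,\dots,q$. It also agrees in degrees $0$ and $1$ if $(\rho,\sigma)$ is a fixed point of
$$\mathcal M(\rho,\sigma)=\big(u-p_1,\ f+p_1'+(1+b)p_1-p_2\big).$$

Stochastic ordering gives $m_0\ge1-\max\{a,b\}$, and boundedness of the generator gives $|m_0^{(i)}|\le4^i$. Also $\Vert B_1\Vert_{C^k}\le\delta$. So $u$ is bounded in $C^k$ and bounded away from zero. The difference $\mathcal M(\rho,\sigma)-(u,f)$ is a linear differential expression in $S_2,\dots,S_q$, with constant coefficients and order less than $q$, and each $S_n$ contains the factor $\sigma^2$. Thus, on pairs within $O(\delta)$ of $(u,f)$ in $C^{i+q}$, where $i+q\le k$, this difference is $O(\delta^2)$ in $C^i$, and $\mathcal M:C^{i+q}\to C^i$ has Lipschitz constant $O(\delta)$. By induction,
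$$\left\Vert\mathcal M^{n}(u,f)-\mathcal M^{n-1}(u,f)\right\Vert_{C^{k-nq}}=O(\delta^{n+1}),\qquad1\le n\le q,$$
and the second component of $\mathcal M^n(u,f)$ vanishes at $0$ and $T$ together with its first $k-nq$ derivatives.

Take $(\rho,\sigma)=\mathcal M^{q-1}(u,f)$. Then $\gamma$ and $P$ vanish at times $0$ and $T$. Also $\Vert\gamma\Vert_{C^1}=O(\delta)$, so $\ell$ is nonnegative. The right side of \eqref{ansatz} equals $\rho e^{-\gamma}+R_t(z)$, where $\Vert R_t\Vert_1=O(\delta^{q+1})$.

Since $\tilde H_t(0)=0$, the function $\tilde F_t=(1-z^{-1})\tilde H_t$ is a power series, and its coefficients are summable. Evaluating \eqref{ansatz} at $z=0$ shows that $\tilde F_t(0)=\rho e^{-\gamma}+R_t(0)$. So the coefficients of $\tilde F_t$ satisfy the forward equations for the schedule $\ell$, with the additional source $(1-z^{-1})(R_t(z)-R_t(0))$. The forward evolution is a contraction for $\Vert\cdot\Vert_1$, and $\tilde F_0=F_0$. Duhamel's formula gives $\Vert F_T-\tilde F_T\Vert_1=O(T\delta^{q+1})$. As $\tilde F_T=(1-z^{-1})U_T$, the lemma follows.
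\end{proof}

To finish, take $\eta$ from Lemma \ref{lem:linear}, choose $q\ge2$ with $(q+1)\eta>1$, and apply both lemmas with $k=q^2+1$. Then $\delta\le Te^{-\eta N}$, and the distance from $\pi(b)$ at time $T$ is at most
$$e^{-(1+\eta)N}+O\big(T^{q+2}e^{-(q+1)\eta N}\big)=o(e^{-N}).$$
In the second phase $|\ell-b|\le e^{-\eta N/2}$ for large $N$. The total time used is $(t_0+L)N$, and $L>\tau$ was arbitrary. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Conclusion}
We have found the best exponential rate at which a deterministic arrival schedule can move the length of a stable M/M/1 queue between two equilibria. If one schedule must serve for all times, the rate obtained for the step in \cite{GAJ} is optimal. If the deadline or the accuracy is known in advance, the optimal rate is the strictly larger number $1/\Theta$. We characterize $\Theta$ by a Dirichlet problem and do not know an elementary formula for it. We have not treated the workload process, M/G/1 queues, or controls that are random or depend on the state. The M/G/1 workload satisfies an equation of the same type as \eqref{forward}, which makes it a natural next case.

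\appendix
\section*{Appendix}
We prove the two lemmas about the harmonic measure.

\begin{proof}[Proof of Lemma \ref{lem:geom}]
(i) On $p^{-1/2}\le|z|\le1/p$ we have $\omega(z)\le\omega(z^*)$. This follows from the maximum principle, since the two sides agree on the inner circle and $\omega(z^*)=1$ on the outer one. The map $\xi$ is a two-sheeted covering of a neighborhood of $I$ by the annulus $1<|z|<1/p$, branched over the endpoints of $I$. On that neighborhood, $\tilde\omega(\zeta)$ is therefore the smaller of the values of $\omega$ at the two preimages of $\zeta$. So $\tilde\omega$ is superharmonic there; the two branch points are removable by continuity.

Let $\nu$ be the Riesz measure of $\tilde\omega$ in the right half-plane. It is supported on $I$. The difference between $\tilde\omega$ and the Green potential of $\nu$ is harmonic, and it vanishes on the imaginary axis and at infinity. Hence it is zero, which is the stated formula. Differentiating,
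$$\partial_1\tilde\omega(iy)=\int\frac{2s}{s^2+y^2}\,\nu(ds)\le\int\frac2s\,\nu(ds)=\tau .$$

(ii) The angular derivative $h=\partial_\theta\Psi$ is harmonic on the connected set $\Omega^+=\Omega\cap\{\operatorname{Im}z>0\}$. By \eqref{rexi}, $\partial_\theta\re\xi>0$ in the upper half-plane. On the real axis $h=0$ by symmetry. On the upper unit semicircle $h=-\tau\,\partial_\theta\re\xi<0$. On the upper half of $\Gamma$, part (i) gives
$$h=(\partial_1\tilde\omega-\tau)\,\partial_\theta\re\xi\le0 .$$
At infinity $h\le\partial_\theta\omega\to0$ by \eqref{local}. So $h<0$ on $\Omega^+$, and Hopf's lemma gives $\partial_\theta^2\Psi(x)<0$ for $1<x<1/p$. Since $\Psi$ is even in $\theta$, this proves the first assertion for these $x$. For $x=1$ it follows from $\Psi(e^{i\theta})=1-\tau(1+p)(1-\cos\theta)$, and it extends to slightly smaller $x$ by continuity.

Harmonicity gives $(x\partial_x)^2\Psi(x)=-\partial_\theta^2\Psi(x)>0$, which is the strict convexity. The values at $1$ and $1/p$ follow from the definitions and \eqref{local}.

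(iii) Write $\re\xi_p=p\re(1-z)+\re(1-z^{-1})$, and note that the last term is positive for $|z|>1$. It follows that $\Omega_p$ increases to $\Omega_b$ as $p\downarrow b$. A Brownian path that reaches the unit circle before $\Gamma_b$ also reaches it before $\Gamma_p$ when $p$ is close enough to $b$. So $\omega_p\uparrow\omega_b$, and the convergence is locally uniform by Harnack's theorem. The functions $\tilde\omega_p$ are harmonic and bounded by $1$ in absolute value on a fixed disk about $0$, and they converge there to $\tilde\omega_b$. Hence their derivatives at $0$ converge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
To bound $\phi(n)$ for $n\le0$, use the circle of radius $1+1/M$. For $n>0$, use the circle of radius $1-1/M$ and add the residue $W(1)=e^M$. On these circles $|z^n|\le1$, $|W|=O(e^M)$ and $|z-1|\ge1/M$. So $|\phi(n)|=O(Me^M)$.

We turn to $G$. By Lemma \ref{lem:geom}(ii), the function $v$ decreases strictly on $[x_0,1/p]$ to $v(1/p)=0$. Put $J(x)=\Psi(x)+v(x)\log x$. Then $J>0$ on $[1,1/p)$. Strict convexity gives $J(x)\le\Psi(1)=1$, with equality only at $x=1$. Note that $|We^{-M\tau\xi}|=e^{M\Psi}$. Fix a small $\delta>0$, and divide the integers into three ranges.

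If $n\le\delta M$, use the circle $|z|=1/p$. On it $\Psi\le\Psi(1/p)=0$, so $|G(n)|=O(p^{-\delta M})$.

If $\delta M<n\le v(x_0)M$, write $n=Mv(s)$. The number $s$ lies in a fixed compact subset of $[x_0,1/p)$. We have
$$G(n)-G(n-1)=\frac1{2\pi}\int_{-\pi}^{\pi}z^nW(z)e^{-M\tau\xi(z)}\,d\theta,\qquad z=se^{i\theta}.$$
Near the real segment, $We^{-M\tau\xi}$ is the exponential of $M$ times a fixed holomorphic function that equals $\Psi$ on the segment. The phase of the integrand is stationary at $\theta=0$ by the choice of $s$. Its modulus has a unique and nondegenerate maximum there by Lemma \ref{lem:geom}(ii). Laplace's method gives, uniformly in this range,
$$G(n)-G(n-1)=\frac{(1+o(1))\,e^{MJ(s)}}{\sqrt{2\pi M|\partial_\theta^2\Psi(s)|}}>0 .$$

If $n>v(x_0)M$, move the contour to $|z|=x_0$. This gives $G(n)=e^M+O(e^{MJ(x_0)})$, which is at least $e^M/2$ for large $M$.

The three estimates show that $\inf_nG(n)\ge-O(p^{-\delta M})$ for every small $\delta$, which is the second assertion. For the last assertion, choose $\delta<v(x)$ with $\delta\log(1/p)<J(x)$. For $Mv(x)\le n\le v(x_0)M$, the single increment at $\lceil Mv(x)\rceil$ already gives $G(n)\ge e^{MJ(x)-o(M)}$. For larger $n$ we have $G(n)\ge e^M/2\ge e^{MJ(x)}/2$.
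\end{proof}

\end{document}
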